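# On the Optimal Last-Iterate KKT Rate of the Primal-Dual Hybrid Gradient Algorithm with Scheduled Step Sizes and a Bounded Dual Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual hybrid gradient algorithm (PDHG) without extrapolation can cycle when its step sizes are constant. We show that a choice of positive step sizes is enough to make it an optimal method. For convex-concave problems with bilinear coupling, a saddle point, and a bounded dual set, we give an explicit schedule of length $2N$ whose last primal-dual iterate has KKT residual and primal objective error $O(1/N)$. No smoothness, strong convexity, averaging, or anchoring is used. If both sets are bounded and the duality gap is sharp with a known condition number $\kappa$, a second schedule reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. Every matrix game is sharp in this sense. Both schedules depend on the horizon, and we prove that no predetermined step sizes make the whole sequence of iterates converge to a solution on all bounded problems.

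**Key words.** primal-dual hybrid gradient algorithm, Arrow–Hurwicz method, saddle-point problem, step size schedule, last iterate, convergence rate

**AMS subject classifications.** 90C25, 90C47, 65K10

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y).\tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, the sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed and convex, and $\theta_1,\theta_2$ are real-valued convex functions. We suppose that a saddle point exists. Matrix games and total variation (TV) models in imaging are standard instances, and both have a bounded set $\mathcal Y$.

The primal-dual hybrid gradient algorithm (PDHG) of Zhu and Chan [24], a proximal form of the Arrow–Hurwicz method [3], computes for $k=1,2,\dots$

$$\begin{cases}x_k=\arg\min\{\Phi(x,y_{k-1})+\frac{r_k}2\|x-x_{k-1}\|^2\mid x\in\mathcal X\},\\[2pt] y_k=\arg\max\{\Phi(x_k,y)-\frac{s_k}2\|y-y_{k-1}\|^2\mid y\in\mathcal Y\}.\end{cases}\tag{1.2}$$

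Its step sizes are $1/r_k$ and $1/s_k$. When $\theta_1=\theta_2=0$, it is alternating projected gradient descent-ascent.

He, You, and Yuan [10] asked how these step sizes should be chosen. They exhibited a linear program on which constant step sizes produce a cycle. They then proved convergence, with an ergodic $O(1/k)$ rate, when $\theta_1$ is strongly convex and the dual step is small. Convergence for TV denoising under step size restrictions was shown in [8], and primal convergence with vanishing primal steps and growing dual steps in [5]. More recently, ergodic $O(1/k)$ rates were proved for unconstrained bilinear games [4] and for matrix games [14, 15]. An extension to bounded composite problems is reported in [20]. The examples in [15] also show that no common constant step size rescues the last iterate. None of these results gives a rate for the last pair $(x_k,y_k)$ on general problems with bounded $\mathcal Y$.

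Such rates are usually obtained by changing the algorithm. With the extrapolation of Chambolle and Pock [7] and constant steps, the last-iterate residual has worst-case order $k^{-1/2}$ [13]. Anchoring yields the order $1/k$ [12, 22], and restarting yields accelerated linear rates on sharp problems [1, 9]. Closest in spirit to this paper is the work of Shugart and Altschuler [19]. They make gradient descent-ascent converge on smooth unconstrained problems through step sizes alone, and they show that negative steps are necessary there. Schedules that accelerate the extragradient method are studied in [21].

We show that one bounded set removes the need for all these devices. Let $L\ge\|A\|$, let $D\ge\operatorname{diam}\mathcal Y$, and let $R$ bound the distance from $x_0$ to the primal solution set. Take

$$r_k=\frac{LD}{R\,a(k)},\qquad s_k=\frac{LR}{D}\,a\!\left(k+\tfrac12\right),\tag{1.3}$$

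with $a(t)=\big((1-t/N)^2+1/N\big)^3$. Theorem 4.9 states that $(x_{2N},y_{2N})$ has KKT residual $O(LRD/N)$, which is the optimal order. Theorem 4.10 uses another profile $a$ to obtain the complexity $O(\kappa\log(1/\epsilon))$ of restarted methods on bounded sharp problems.

The mechanism is as follows. In the first half of the run the dual steps grow. Because $y_k$ cannot leave $\mathcal Y$, the oscillation loses almost all of its energy. In the second half the ratio of the steps returns slowly, and the energy is not regained. This is a nonsmooth, discrete form of adiabatic invariance [2]. The main difficulty is that (1.2) has no numerical dissipation with which to absorb errors.

Several ideas in the proof have earlier sources. We combine convexity inequalities over many time lags, in the manner of Zames and Falb [23] (see also [11]). We compare iterates with other iterates, as in last-iterate analyses of subgradient methods [18]. The plan of reducing first a function value and then a residual appears in [16].

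## 2. Preliminaries

Let $f$ and $g$ be $\theta_1$ and $\theta_2$ plus the indicator functions of $\mathcal X$ and $\mathcal Y$, respectively. Let $\mathcal X^*\times\mathcal Y^*$ be the set of saddle points and $\Phi^*$ the saddle value. Given $(x_0,y_0)\in\mathcal X\times\mathcal Y$, fix positive numbers

$$L\ge\|A\|,\qquad R\ge\operatorname{dist}(x_0,\mathcal X^*),\qquad D\ge\operatorname{diam}\mathcal Y.\tag{2.1}$$

We measure accuracy by the KKT residual

$$\operatorname{res}(x,y):=R\operatorname{dist}\big(0,\partial f(x)-A^Ty\big)+D\operatorname{dist}\big(0,\partial g(y)+Ax\big).$$

The primal objective is $\Psi(x):=\max_{y\in\mathcal Y}\Phi(x,y)$, and the duality gap is $\operatorname{Gap}(x,y):=\Psi(x)-\inf_{x'\in\mathcal X}\Phi(x',y)$. The subgradient inequalities give

$$\Psi(x)-\Phi(x',y)\le\max\{1,\|x-x'\|/R\}\operatorname{res}(x,y)\qquad\forall x'\in\mathcal X.\tag{2.2}$$

In particular, $\operatorname{Gap}\le\operatorname{res}$ when $\operatorname{diam}\mathcal X\le R$.

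Put $u_k:=x_k-x_{k-1}$ and $v_k:=y_k-y_{k-1}$, and define the energies

$$K^x_k:=r_k\|u_k\|^2,\qquad K^y_k:=s_k\|v_k\|^2,\qquad K_k:=K_k^x+K_k^y.$$

The optimality conditions of (1.2) are

$$\xi_k:=A^Ty_{k-1}-r_ku_k\in\partial f(x_k),\qquad\eta_k:=-Ax_k-s_kv_k\in\partial g(y_k).\tag{2.3}$$

Hence, for $k\ge2$,

$$\xi_k-\xi_{k-1}=A^Tv_{k-1}+r_{k-1}u_{k-1}-r_ku_k,\qquad\eta_k-\eta_{k-1}=-Au_k+s_{k-1}v_{k-1}-s_kv_k.\tag{2.4}$$

Define the Bregman distance

$$B^x(k,l):=f(x_l)-f(x_k)-\langle\xi_k,x_l-x_k\rangle\ge0,$$

and define $B^y$ in the same way from $g$, $y_k$, and $\eta_k$. Set $\beta^x_k:=B^x(k,k-1)$ and $\beta^y_k:=B^y(k,k-1)$, and write $B:=B^x+B^y$ and $\beta_k:=\beta^x_k+\beta_k^y$. Direct substitution gives

$$\langle\xi_k-\xi_{k-1},u_l\rangle=B^x(k-1,l)+B^x(k,l-1)-B^x(k,l)-B^x(k-1,l-1),\tag{2.5}$$

and likewise for $B^y$. With $\Phi_k:=\Phi(x_k,y_k)$ and $\Phi^-_k:=\Phi(x_k,y_{k-1})$, it also gives

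$$\Phi_{k-1}-\Phi_k^-=K^x_k+\beta^x_k,\qquad\Phi_k-\Phi_k^-=K_k^y+\beta_k^y.\tag{2.6}$$

## 3. The limits of step size rules—Three illustrative examples

These examples explain the form of our theorems.

**Boundedness cannot simply be dropped.** Let $\Phi(x,y)=-y^Tx$ on $\mathbb R^2\times\mathbb R^2$, with $x_0=(1,0)$ and $y_0=(0,1)$. Each half-step of (1.2) adds a multiple of one column of $[x,y]$ to the other. Thus $\det[x_k,y_k]=1$, and $\|x_k\|\|y_k\|\ge1$ for any step sizes. The two distances in the residual are $\|y_k\|$ and $\|x_k\|$, so they cannot both be small. This is the familiar conservation of area; see [4, 19].

**The whole sequence need not converge to a solution.** Constraints destroy that conservation law, but an obstruction remains.

**Proposition 3.1.** *Fix any positive sequences $\{r_k\}$ and $\{s_k\}$. Let*

$$\Phi(x,y)=-\sigma y^Tx,\quad\mathcal X=[-1,1]\times[-2,2],\quad\mathcal Y=[-1,1]^2,\quad x_0=(1,2),\quad y_0=(1,1).$$

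*For all but countably many $\sigma>0$, the iterates of (1.2) do not converge to the unique saddle point $(0,0)$.*

*Proof.* Let $\sigma$ be transcendental over the countable field generated by the $r_k$ and $s_k$. Each update of a coordinate either adds $\sigma/r_k$ or $-\sigma/s_k$ times another coordinate, or resets it to an endpoint of its interval. By induction, every coordinate is a polynomial in $\sigma$ over that field whose constant term is an endpoint of its interval. So $\det[x_k,y_k]$ is such a polynomial with constant term $\pm1\pm2$, and it is never zero.

If the iterates tended to $(0,0)$, the constraints would eventually be inactive. The determinant would then be constant and would tend to zero, a contradiction. ∎

**The order $1/k$ cannot be improved.** We use the classical bidiagonal construction; compare [17]. Let $m=n=k$, $(Ax)^{(1)}=x^{(1)}$, and $(Ax)^{(i)}=x^{(i)}-x^{(i-1)}$ for $i\ge2$. Let $\Phi(x,y)=y^T(e_1-Ax)$, and let $\mathcal X$ and $\mathcal Y$ be the centered balls of radii $\sqrt k$ and $1$. Then $\Phi^*=0$, and we may take $L=D=2$ and $R=2\sqrt k$.

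Start from the origin. For any step sizes, $x_i$ is supported on its first $i-1$ coordinates and $y_i$ on its first $i$. The entries of $e_1-Ax_k$ therefore sum to one, so

$$\operatorname{res}(x_k,y_k)\ge\operatorname{Gap}(x_k,y_k)\ge\Psi(x_k)-\Phi^*\ge\frac1{\sqrt k}=\frac{LRD}{8k}.\tag{3.1}$$

Extrapolation, averaging, and anchoring do not enlarge these supports.

## 4. The convergence of PDHG with scheduled step sizes

### 4.1. Additional assumptions

From now on $\mathcal Y$ is bounded and the step sizes are given by (1.3). The profile $a$ comes with a time scale $T(t)$ and is of one of two kinds.

* **Profile (P).** $T(t)=\sqrt{(t-N)^2+N}$, $T_0=\sqrt N$, and $a(t)=(T(t)/N)^6$.
* **Profile (G).** $T(t)\equiv T_0$ and $N=qT_0$, where $T_0$ and $q$ are positive integers, and
$$a(t)=\frac{\cosh z}{\cosh z+\cosh q},\qquad z=\frac{t-N}{T_0}.$$

For example, a TV model $\min_{x\in\mathcal X}\theta_1(x)+\|\nabla x\|_1$ on $n$ pixels has $L=\sqrt8$ and $D=2\sqrt n$. Deblurring, inpainting, and $\ell_1$ data fitting are therefore covered, although they need not be strongly convex.

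Dividing $x$, $y$, and $\Phi$ by $R$, $D$, and $LRD$, we assume in all proofs that $L=R=D=1$. With $\varphi:=\log a$ and $a_k:=a(k)$, we then have $r_k=e^{-\varphi(k)}$ and $s_k=e^{\varphi(k+1/2)}$. For the analysis, the iteration is continued beyond $k=2N$. Under (P), only $|t|\le200N$ is used.

The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ involve absolute constants only. We write $O_j(E)$ for a quantity of modulus at most $C(1+|j|)^pE$, with absolute $C$ and $p$.

For both profiles, $T$ is $1$-Lipschitz, $a\lesssim1$, $a(0)=a(2N)\asymp1$, and

$$T(N)=T_0\le T(t)\lesssim T_0^2,\qquad|\varphi^{(i)}(t)|\lesssim T(t)^{-i}\quad(i=1,2,3).\tag{4.1}$$

Let $I(t,c):=[t-cT(t),t+cT(t)]$. Both $T$ and $a$ vary by bounded factors on $I(t,\frac12)$. From (2.3) and $\operatorname{diam}\mathcal Y\le1$,

$$\operatorname{res}(x_k,y_k)\lesssim\sqrt{K_k/a_k},\qquad K^y_k\lesssim a_k.\tag{4.2}$$

It therefore suffices to bound $K_{2N}$. In sections 4.2–4.4 we assume that $T_0$ exceeds a large absolute constant and that $N\ge4T_0$.

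### 4.2. A priori bounds

Write $\tau(i,l):=\sum_{i<k\le l}a_k$. The following estimates are discrete relatives of those for forced subgradient flows [6].

**Lemma 4.1.** *For $x^*\in\mathcal X^*$ we have $\|x_k-x^*\|\le\|x_{k-1}-x^*\|+a_k$. Moreover,*

$$\sum_{j<k\le l}K^x_k\le3\tau(i,l)+\frac{2\operatorname{dist}^2(x_i,\mathcal X^*)}{\tau(i,j)}\qquad(0\le i<j<l),\tag{4.3}$$

$$\sum_{i<k\le l}K^x_k\lesssim\tau(i,l)\Big(1+\log\frac{\tau(1,l)}{\tau(i,l)}\Big)^2\qquad(1\le i<l).\tag{4.4}$$

*Proof.* Fix $y^*\in\mathcal Y^*$. Put $p_k=r_ku_k$, $d_k=\|x_k-x^*\|$, and $F_k=\Phi(x_k,y^*)-\Phi^*\ge0$. On $\mathcal X$, the function $\Phi(\cdot,y^*)$ has the subgradient $A^T(y_{k-1}-y^*)-p_k$ at $x_k$. The first term has norm at most one, so

$$a_kF_k\le(d_{k-1}+a_k-d_k)d_k,\qquad F_k-F_{k-1}\le\tfrac12(a_k-K_k^x).$$

The first inequality gives $d_k\le d_{k-1}+a_k$. For $i<k\le j$, it then gives

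$$2a_kF_k\le(d_{k-1}+\tau(k-1,j))^2-(d_k+\tau(k,j))^2.$$

Thus some $k\in(i,j]$ has $2F_k\le(d_i+\tau(i,j))^2/\tau(i,j)$. Summing the second inequality from $k+1$ to $l$, with $x^*$ nearest to $x_i$, proves (4.3).

For (4.4), fix $l$ and let $M_i^2=\tau(i,l)^{-1}\sum_{i<k\le l}a_k\|p_k\|^2$. Convexity gives

$$\langle\xi_i,x_l-x_i\rangle\le f(x_l)-f(x_i)\le\sum_{i<k\le l}\langle\xi_k,u_k\rangle,$$

and hence

$$\sum_{i<k\le l}a_k\langle A^T(y_{k-1}-y_{i-1})+p_i-p_k,\ p_k\rangle\ge0.$$

By the Cauchy–Schwarz inequality, $M_i\le\|p_i\|+1$. For $i\ge2$, put $\lambda=a_i/\tau(i-1,l)$. Then

$$M_{i-1}\ge\lambda\|p_i\|+(1-\lambda)M_i\ge M_i-\lambda\ge M_i-\log\frac{\tau(i-1,l)}{\tau(i,l)}.$$

Finally, $M_1\le\|p_1\|+1\lesssim1$, because $\|u_1\|\le2+a_1$ and $a_1\asymp1$. ∎

### 4.3. The energy inequality

For $j\in\mathbb Z$, put $j^*:=-1-j$. For a sequence $b$, put $\Delta b(j):=b(j+1)-2b(j)+b(j-1)$. We first construct the coefficients with which different time lags will be combined.

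**Lemma 4.2.** *There are real sequences $\{\mu_j\}$ and $\{\gamma_j\}$, decaying faster than every power of $|j|$, such that $\mu_{j^*}=-\mu_j$, $\gamma_{j^*}=-\gamma_j$, $\Delta\gamma=-\mu$, and*

$$\sum_{j\ge1}|\mu_j|<\tfrac23\mu_0.\tag{4.5}$$

*They can be chosen so that $\sum_j\gamma_jZ(j)\ge0$ for every sequence*

$$Z(j)=\sum_k\big(\langle\alpha_k,\alpha_{k+j}\rangle+\langle\alpha'_k,\alpha'_{k+j}\rangle+\langle A\alpha_k,\alpha'_{k+j}\rangle\big)\tag{4.6}$$

*with $\|A\|\le1$ and finitely supported $\{\alpha_k\}\subset\mathbb R^n$, $\{\alpha'_k\}\subset\mathbb R^m$.*

*Proof.* For a function $F\ge0$ symmetric about $\pi$, set

$$\mu_j=\frac1\pi\int_0^{2\pi}F(\omega)\sin\big((j+\tfrac12)\omega\big)\,d\omega.$$

If $F(\omega)=(\rho-|\omega-\pi|)_+$, then

$$|\mu_j|=\frac8\pi\cdot\frac{1-\cos((2j+1)\rho/2)}{(2j+1)^2}.$$

For $\rho=2\pi/3$, the numerator is $3/2$ when $3$ divides $2j+1$, and $1/2$ otherwise. Hence $\sum_{j\ge0}|\mu_j|=\frac{\pi^2}6\mu_0<\frac53\mu_0$.

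Decrease $\rho$ slightly, and convolve $F$ with a narrow, smooth, even probability density. The convolution does not increase any $|\mu_j|$ and changes $\mu_0$ arbitrarily little. We obtain a smooth $F$ supported in $[\pi/3,5\pi/3]$ that satisfies (4.5).

Define $\gamma_j$ by the same integral with $H=F/(4\sin^2(\omega/2))$ in place of $F$. The decay, the symmetries, and $\Delta\gamma=-\mu$ follow. On $[0,\pi]$ we have $\sum_j\gamma_je^{\mathrm ij\omega}=2\mathrm ie^{-\mathrm i\omega/2}H(\omega)$. Parseval's identity, with $\hat\alpha(\omega)=\sum_k\alpha_ke^{-\mathrm ik\omega}$, gives

$$\sum_j\gamma_jZ(j)\ge\frac2\pi\int_0^\pi H\Big[\sin\frac\omega2\,\big(\|\hat\alpha\|^2+\|\hat\alpha'\|^2\big)-\|\hat\alpha\|\|\hat\alpha'\|\Big]d\omega.$$

The right-hand side is nonnegative, since $\sin(\omega/2)\ge\frac12$ on the support of $H$. ∎

Fix these sequences, and put $\ell:=\lfloor T_0/100\rfloor$.

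**Lemma 4.3.** *Let $Z$ have the form (4.6). Let $b(j)\ge0$ for $-\ell-2\le j\le\ell+1$, with $b(0)=0$. Suppose that all values of $b$ and $Z$ are $O(\ell^6E)$, and that*

$$\Delta b(j)=Z(j^*)-Z(j)+e(j)+O_j(E)\qquad(-\ell-1\le j\le\ell),$$

*where $e(j^*)=e(j)$. Put $\sigma_j:=2\sum_{i=0}^{j-1}(j-i)e(i)$. Then*

$$b(j)+b(j^*)=b(-1)+\sigma_j+O_j(E)\qquad(0\le j\le\ell+1),\tag{4.7}$$

$$\Big(\mu_0-\sum_{j=1}^\ell|\mu_j|\Big)b(-1)\le\sum_{j=1}^\ell|\mu_j|\sigma_j+O(E).\tag{4.8}$$

*Proof.* The sequence $S(j)=b(j)+b(j^*)$ satisfies $S(-1)=S(0)=b(-1)$ and $\Delta S(j)=2e(j)+O_j(E)$. Summing twice gives (4.7).

The sequence $\tilde S(j)=b(j^*)-b(j)$ satisfies $\Delta\tilde S(j)=2Z(j)-2Z(j^*)+O_j(E)$. Summation by parts gives

$$2\sum_{j=0}^\ell\mu_j\tilde S(j)=-\sum_{j=-\ell-1}^{\ell}\gamma_j\Delta\tilde S(j)+O(E)=-4\sum_{j\in\mathbb Z}\gamma_jZ(j)+O(E)\le O(E).$$

The boundary terms and the tail are $O(E)$ because $\gamma$ decays rapidly. Since $\tilde S(0)=b(-1)$ and $|\tilde S|\le S$, we get $\mu_0b(-1)\le\sum_{j=1}^\ell|\mu_j|S(j)+O(E)$. Now insert (4.7). ∎

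We apply this lemma to weighted sums of Bregman distances. Let $\tilde u_k=\sqrt{r_k}\,u_k$ and $\tilde v_k=\sqrt{s_k}\,v_k$. For a compactly supported function $w$, define

$$\begin{aligned}\Gamma^x_w(j)&=\sum_kw(k+\tfrac j2)\langle\tilde u_k,\tilde u_{k+j}\rangle,&P_w(j)&=\sum_kw(k+\tfrac j2)\langle A\tilde u_k,\tilde v_{k+j}\rangle,\\ c^x_w(j)&=\sum_kw(k+\tfrac{j-1}2)\langle\xi_k-\xi_{k-1},u_{k+j}\rangle,&b_w(j)&=\sum_kw(k+\tfrac j2)B(k,k+j).\end{aligned}$$

Define $\Gamma^y_w$ and $c^y_w$ analogously, and set

$$\Gamma_w=\Gamma^x_w+\Gamma^y_w,\qquad V_w=\Gamma^x_w-\Gamma^y_w,\qquad Z_w=\Gamma_w+P_w.$$

The sequences $\Gamma^x_w$ and $\Gamma^y_w$ are even in $j$.

A *cutoff* is a function $w=\chi^2$ with $|\chi^{(i)}|\lesssim T^{-i}$ for $i=0,1,2$. A *small weight* is a function $\psi$ with $|\psi|\lesssim T^{-1}$ and $|\psi'|\lesssim T^{-2}$. If $w$ is a cutoff, then $w'$ and $w\varphi'$ are small weights.

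**Lemma 4.4.** *Let a cutoff $w=\chi^2$ and a small weight $\psi$ be supported in a bounded interval whose $(T_0/50)$-neighborhood $I'$ lies in $[3,\infty)$. Put $\zeta=w\varphi'$ and $E=\sum_{k\in I'}K_k/T(k)^2$. For $-\ell-1\le j\le\ell$, the following hold up to errors $O_j(E)$:*

$$\begin{aligned}\Delta b_w(j)={}&Z_w(j^*)-Z_w(j)+\tfrac12Z_{w'}(j)+\tfrac{j+1}2V_\zeta(j+1)-\tfrac j2V_\zeta(j)\\&+\tfrac{2j+1}4\big(P_\zeta(j)+P_\zeta(j^*)\big),\end{aligned}\tag{4.9}$$

$$c^x_\psi(j)=P_\psi(j^*)+\Gamma^x_\psi(j+1)-\Gamma^x_\psi(j),\qquad c^y_\psi(j)=-P_\psi(j)+\Gamma^y_\psi(j+1)-\Gamma^y_\psi(j).\tag{4.10}$$

*Up to the same error, $Z_w$ equals (4.6) with $\alpha_k=\chi(k)\tilde u_k$ and $\alpha'_k=\chi(k)\tilde v_k$.*

*Proof.* We have $B^x(k,l)\le\langle\xi_k-\xi_l,x_k-x_l\rangle$, and similarly for $B^y$. Thus (2.4) yields

$$B(k,l)\lesssim|k-l|\sum_{\min(k,l)\le i\le\max(k,l)}K_i\qquad(|k-l|\le\ell+2).\tag{4.11}$$

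Put $t=k+(j-1)/2$ and take $l=k+j$ in (2.5). The two positive terms have index midpoint $t$, and the two negative terms have midpoints $t\pm\frac12$. By (4.11) and $|w''|\lesssim T^{-2}$,

$$c_w^x(j)+c_w^y(j)=\Delta b_w(j)+O_j(E).$$

On the other hand, (2.4) splits the summands of $c^x_w(j)$ and $c^y_w(j)$ into three terms each. Each term is a normalized product times a factor. The table gives the factors up to $O_j(T^{-2})$.

| Term | Normalized product | Factor | Midpoint |
|---|---|---|---|
| $\langle Au_{k+j},v_{k-1}\rangle$ | $\langle A\tilde u_{k+j},\tilde v_{k-1}\rangle$ | $1+\frac{2j+1}4\varphi'(t)$ | $t$ |
| $r_{k-1}\langle u_{k-1},u_{k+j}\rangle$ | $\langle\tilde u_{k-1},\tilde u_{k+j}\rangle$ | $1+\frac{j+1}2\varphi'(t)$ | $t$ |
| $-r_k\langle u_k,u_{k+j}\rangle$ | $-\langle\tilde u_k,\tilde u_{k+j}\rangle$ | $1+\frac j2\varphi'(t)$ | $t+\frac12$ |
| $-\langle Au_k,v_{k+j}\rangle$ | $-\langle A\tilde u_k,\tilde v_{k+j}\rangle$ | $1-\frac{2j+1}4\varphi'(t)$ | $t+\frac12$ |
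| $s_{k-1}\langle v_{k-1},v_{k+j}\rangle$ | $\langle\tilde v_{k-1},\tilde v_{k+j}\rangle$ | $1-\frac{j+1}2\varphi'(t)$ | $t$ |
| $-s_k\langle v_k,v_{k+j}\rangle$ | $-\langle\tilde v_k,\tilde v_{k+j}\rangle$ | $1-\frac j2\varphi'(t)$ | $t+\frac12$ |

In the rows with midpoint $t+\frac12$, use $w(t)=w(t+\frac12)-\frac12w'(t+\frac12)+O(T^{-2})$. Summation over $k$ gives (4.9). With $\psi$ in place of $w$, all first-order corrections are already $O_j(E)$, which gives (4.10). The last claim follows from $\chi(k)\chi(k+j)=w(k+j/2)+O_j(T^{-2})$. ∎

The next lemma shows that the *sum* of the Bregman distances over a window is controlled by the *average* energy. For $t\ge2$, let

$$\bar K(t):=\frac1{T(t)}\sum_{k\in I(t,1/4),\ k\ge2}K_k,$$

with $1$ added to this value if $I(t,\frac14)\not\subset[3,\infty)$.

**Lemma 4.5.** *For $-\ell-2\le j\le\ell+1$,*

$$\sum_{k\in I(t,1/8),\ \min(k,k+j)\ge1}B(k,k+j)=O_j(\bar K(t)).\tag{4.12}$$

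*If $t$ is an integer and $I(t,\frac14)\subset[3,\infty)$, then $K_t\lesssim\bar K(t)$.*

*Proof.* Suppose first that $I(t,\frac14)\subset[3,\infty)$. Choose a cutoff $w$ equal to one on $I(t,\frac17)$ and supported in $I(t,\frac15)$. Every term of (4.9) involving $w'$ or $\zeta$ is $O_j(\bar K(t))$. So Lemma 4.3 applies with $b=b_w$, $e=0$, and $E=\bar K(t)$; its size hypothesis follows from (4.1) and (4.11). By (4.5) and (4.8), $b_w(-1)\lesssim\bar K(t)$. Then (4.7) gives (4.12).

If the window reaches the start, redefine $(x_k,y_k,\xi_k,\eta_k)$ for $k<1$ to be its value at $k=1$, for this argument only. Then $u_k=v_k=0$ for $k\le1$. The identities (2.4) hold for all $k\ne2$, and at $k=2$ they hold up to vectors of norm $O(1)$. Lemma 4.1 gives $\|x_k-x_1\|\lesssim k$ for $k\ge1$, so the additional errors in the proof of Lemma 4.4 are $O_j(1)$. They are absorbed because $\bar K(t)\ge1$.

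For the last claim, put $\hat K_k=K_k+\langle Au_k,v_k\rangle$. Since $r_ks_k=1+O(1/T_0)$, we have $\hat K_k\asymp K_k$. Pair the two identities in (2.4) with $u_k+u_{k-1}$ and $v_k+v_{k-1}$, and use (2.5). This gives

$$\hat K_k-\hat K_{k-1}=\beta_{k-1}-B(k-1,k)-B(k,k-2)+O\Big(\frac{K_k+K_{k-1}}{T(k)}\Big).$$

By (4.12), $\hat K_t\le\hat K_i+O(\bar K(t))$ for $t-T(t)/8\le i\le t$. Average over $i$. ∎

We now show that, after time $N$, the energy grows to first order only through changes in the value of $\Phi$.

**Lemma 4.6.** *Let $t\ge N+T_0$ be an integer. There is a cutoff $w$ supported in $[N-T_0,t+T(t)/2]$, nondecreasing before $N$ and nonincreasing after $N$, such that*

$$K_t\lesssim\max_{|k-N|\le2T_0}K_k+\max\{W,0\}+E.\tag{4.13}$$

*Here $\zeta=w\varphi'$ and*

$$W:=\sum_k\big(\zeta(k+1)-\zeta(k)\big)\Phi_k,\qquad E:=\sum_{N-2T_0\le k\le t+T(t)}\frac{K_k}{T(k)^2}.$$

*Proof.* Let $w$ rise smoothly from $0$ to $1$ on $[N-T_0,N]$ and fall back to $0$ on $I(t,\frac12)$, with $-w'\gtrsim1/T(t)$ on $I(t,\frac14)$. Write $w'=\nu_0-\nu$, where the nonnegative small weights $\nu_0$ and $\nu$ correspond to the rise and the fall. In this proof, $\approx$ means equality up to $O_j(E)$.

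Cover $\operatorname{supp}w$ by windows $I(t_i,\frac18)$. Start at its left endpoint, take $t_{i+1}=t_i+T(t_i)/8$, and shorten the last step to end at its right endpoint. The windows $I(t_i,\frac14)$ have bounded overlap and lie in the range of summation of $E$. By (4.12), $\sum_kB(k,k+j)/T(k)\approx0$, where $k$ runs over the $(T_0/8)$-neighborhood of $\operatorname{supp}w$.

Hence, by (2.5), $c^x_\psi(j)\approx c^y_\psi(j)\approx0$ for $\psi\in\{\nu_0,\nu,\zeta\}$. Apply the first identity of (4.10) at $j^*$ and the second at $j$ to get

$$P_\psi(j)\approx\Gamma^x_\psi(j+1)-\Gamma^x_\psi(j)\approx\Gamma^y_\psi(j+1)-\Gamma^y_\psi(j).$$

It follows that

$$P_\psi(j)+P_\psi(j^*)\approx0,\qquad V_\psi(j+1)\approx V_\psi(j)\approx V_\psi(0),\qquad2Z_\psi(j)\approx\Gamma_\psi(j)+\Gamma_\psi(j+1).\tag{4.14}$$

Thus (4.9) has the form required in Lemma 4.3, with

$$e(j)=\tfrac14\big(\Gamma_{w'}(j)+\Gamma_{w'}(j+1)\big)+\tfrac12V_\zeta(0).$$

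The size hypothesis again follows from (4.1) and (4.11). For this $e$,

$$2\sigma_j=Q_j[w']+j(j+1)V_\zeta(0),\qquad Q_j[\psi]:=j\Gamma_\psi(0)+\sum_{i=1}^j(2j+1-2i)\Gamma_\psi(i).$$

Since $b_w\ge0$, (4.7) at $j=1$ gives $b_w(-1)\ge-\sigma_1-O(E)$. Substituting this into (4.8), we obtain

$$\sum_{j=1}^\ell\lambda_j\sigma_j\ge-O(E),\qquad\lambda_1:=\mu_0-\sum_{j=2}^\ell|\mu_j|,\quad\lambda_j:=|\mu_j|\ \ (j\ge2).\tag{4.15}$$

It remains to bound $Q_j[\nu]$ from below. By (4.14) and $|P_\nu(0)|\le\frac12\Gamma_\nu(0)$,

$$Q_1[\nu]\ge\Gamma_\nu(0)-O(E).$$

For general $j$, put $z_k=(\tilde u_k,\tilde v_k)$. Expanding the squares shows that

$$2Q_j[\nu]+\Gamma_\nu(0)\approx\sum_k\nu(k)\big(\|z_k+\dots+z_{k+j-1}\|^2+\|z_k+\dots+z_{k+j}\|^2\big)\ge0.$$

Consequently,

$$\sum_{j=1}^\ell\lambda_jQ_j[\nu]\ge\Big(\mu_0-\frac32\sum_{j\ge2}|\mu_j|\Big)\Gamma_\nu(0)-O(E),$$

and the coefficient is positive by (4.5). Also $Q_j[\nu_0]=O_j(\max_{|k-N|\le2T_0}K_k)$. Therefore (4.15) yields

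$$\Gamma_\nu(0)\lesssim\max_{|k-N|\le2T_0}K_k+\max\{V_\zeta(0),0\}+E.$$

By Lemma 4.5, $K_t\lesssim\bar K(t)\lesssim\Gamma_\nu(0)$. Finally, (2.6) gives $K^x_k-K^y_k=\Phi_{k-1}-\Phi_k+\beta^y_k-\beta^x_k$, so summation by parts gives $V_\zeta(0)=W+O(E)$. ∎

### 4.4. The drift of the primal iterates

To control $W$, we view the primal iterates as an inexact gradient flow. Put $\tau_k=\tau(1,k)$. For $k\ge2$, call $(\tau_{k-1},\tau_k]$ the $k$th *cell*. At its point $\tau=\tau_{k-1}+\lambda a_k$, define

$$\hat x(\tau)=x_{k-1}+\lambda u_k,\qquad\hat y(\tau)=y_{k-1},\qquad U(\tau)=\Phi^-_k+(1-\lambda)K_k^x.$$

Inside the cell $\hat x'=r_ku_k$, so (2.3) gives

$$\langle\hat x'(\tau),\hat x(\tau)-x\rangle+U(\tau)\le\Phi(x,\hat y(\tau))\qquad\forall x\in\mathcal X.\tag{4.16}$$

For a bounded interval $J\subset[0,\infty)$, let $\operatorname{osc}(J):=\operatorname{diam}\hat x(J)$ and

$$\varepsilon(J):=\sup\Big\{\int_{J'}\big(\Phi(\hat x(\sigma),y)-U(\sigma)\big)d\sigma\ \Big|\ y\in\mathcal Y,\ J'\subset J\text{ an interval}\Big\}\ge0.$$

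**Lemma 4.7.** *With $k$ ranging over the cells that meet $J$,*

$$\varepsilon(J)\lesssim\max_ka_k^2+\sum_k\Big(\frac{a_k^2}{T(k)}+a_k\beta_k\Big).\tag{4.17}$$

*If $J=[b_0,b_1]$, $\bar x$ is the mean of $\hat x$ on $J$, and $x^*\in\mathcal X^*$, then*

$$|J|\big(\Psi(\bar x)-\Phi^*\big)+\tfrac12\|\hat x(b_1)-x^*\|^2\le\tfrac12\|\hat x(b_0)-x^*\|^2+\varepsilon(J).\tag{4.18}$$

*Proof.* Fix $y\in\mathcal Y$. Let $G_k=\frac12\|y-y_k\|^2\le\frac12$ and $\pi_k=s_k(G_{k-1}-G_k)$. By (2.3), $\Phi(x_k,y)-\Phi_k\le\pi_k-\frac12K^y_k$. By (2.6),

$$U=\lambda\Phi_k^-+(1-\lambda)(\Phi_{k-1}-\beta_k^x).$$

Convexity in $x$ and (2.6) now give, on the $k$th cell,

$$\Phi(\hat x,y)-U\le\lambda\big(\pi_k+\tfrac12K^y_k\big)+(1-\lambda)\big(\pi_{k-1}-\tfrac12K^y_{k-1}\big)+\beta_k.$$

Each of the at most two partial cells contributes at most $O(a_k^2)+a_k\beta_k$. A full cell contributes at most

$$\tfrac12a_k(\pi_k+\pi_{k-1})+\tfrac14a_k(K^y_k-K^y_{k-1})+a_k\beta_k.$$

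Sum by parts, using $K_k^y\lesssim a_k$ and the fact that $a_k$ and $s_k$ have increments $O(a_k/T(k))$. This proves (4.17).

For (4.18), integrate (4.16) with $x=x^*$ and use $\Phi(x^*,\hat y)\le\Phi^*$. Then apply Jensen's inequality in the form $|J|\Psi(\bar x)\le\int_JU+\varepsilon(J)$. ∎

Along an exact gradient flow, the speed does not increase. The second part of the next lemma is a robust version of that fact.

**Lemma 4.8.** (i) *If $\psi$ has total variation $\operatorname{var}\psi<\infty$ on $J$ and $\int_J\psi=0$, then*

$$\Big|\int_J\psi U\Big|\lesssim(\sup|\psi|+\operatorname{var}\psi)\big(\operatorname{osc}(J)^2+\varepsilon(J)\big).$$

(ii) *Let $0<h\le H\le b$ and $J_z=[b-z,b]$. Then*

$$\frac1h\int_{J_{h/2}}\|\hat x(b)-\hat x(\sigma)\|^2d\sigma\lesssim\frac{h^2}{H^2}\big(\operatorname{osc}(J_H)^2+\varepsilon(J_H)\big)+\varepsilon(J_h)+h^2\int_h^H\frac{\varepsilon(J_z)}{z^3}dz.$$

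*Proof.* Let $F(\tau,\sigma)=\frac12\|\hat x(\tau)-\hat x(\sigma)\|^2$. Take $x=\hat x(\sigma)$ in (4.16). For almost every $\tau$ and every interval $J'\subset J$,

$$\int_{J'}\big(\partial_\tau F(\tau,\sigma)+U(\tau)-U(\sigma)\big)d\sigma\le\varepsilon(J).\tag{4.19}$$

(i) Take $J'=J$. Multiply by $(\psi(\tau)+\sup|\psi|)/|J|\ge0$ and integrate over $\tau\in J$. The terms containing $U$ give $\int_J\psi U$. Integrate the term containing $F$ by parts in $\tau$, using $0\le F\le\operatorname{osc}(J)^2$. Repeat the argument for $-\psi$.

(ii) Translate $J_h$ to $[0,h]$, and put $\Lambda(h)=h^{-4}\int_0^h(2zh-3z^2)U(z)\,dz$. By superposition of intervals, (4.19) can be integrated against the kernel $2\sigma\mathbf 1_{\sigma<\tau}$. This gives

$$\int_0^h\sigma\|\hat x(h)-\hat x(\sigma)\|^2d\sigma\le h^4\Lambda(h)+h^2\varepsilon(J_h).\tag{4.20}$$

Next use the kernel $(h-\tau)\mathbf 1_{\sigma<\tau}+\tau\mathbf 1_{\sigma>\tau}$. After integration by parts, the terms containing $F$ give $\iint_{\sigma<\tau}F-\iint_{\sigma>\tau}F=0$. What remains is

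$$\int_0^h\big(6z(h-z)-h^2\big)U(z)\,dz\le2h^2\varepsilon(J_h).$$

In the original variable, $\Lambda(h)=h^{-4}\int_0^h(h-z)(3z-h)U(b-z)\,dz$. Hence

$$\Lambda'(h)=-\frac2{h^5}\int_0^h\big(6z(h-z)-h^2\big)U(b-z)\,dz\ge-\frac{4\varepsilon(J_h)}{h^3}.$$

By (i), $\Lambda(H)\lesssim H^{-2}(\operatorname{osc}(J_H)^2+\varepsilon(J_H))$. Integrate the bound for $\Lambda'$ from $h$ to $H$, and insert the result into (4.20). ∎

### 4.5. Convergence rate

We can now prove the main result.

**Theorem 4.9.** *There is an absolute constant $C$ with the following property. Let (1.1) have a saddle point, let $\mathcal Y$ be bounded, and let $L,R,D$ satisfy (2.1). For an integer $N\ge1$, run (1.2) with the step sizes (1.3) and*

$$a(t)=\Big(\Big(1-\frac tN\Big)^2+\frac1N\Big)^3.$$

*Then*

$$\operatorname{res}(x_{2N},y_{2N})\le\frac{CLRD}N,\qquad\Psi(x_{2N})-\Phi^*\le\frac{CLRD}N.$$

*If $\operatorname{diam}\mathcal X\le R$, the same bound holds for $\operatorname{Gap}(x_{2N},y_{2N})$.*

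*Proof.* This is profile (P). If $N$ is below an absolute constant, the claim follows from the first assertion of Lemma 4.1, (2.2), and (2.3). So let $N$ be large.

*Step 1: coarse bounds.* We have $\tau(1,l)\lesssim N$. A window $I(t,\frac14)$ away from the start has $\tau$-length of order $N(T(t)/N)^7$. By (4.2) and (4.4),

$$\bar K(t)\lesssim\Big(\frac{T(t)}N\Big)^6\Big(1+\Big|\log\frac{T(t)}N\Big|\Big)^2\lesssim\Big(\frac{T(t)}N\Big)^5.\tag{4.21}$$

This also holds for windows that reach the start, where $T(t)\asymp N$.

For $T_0\le S\lesssim N$, let $\mathcal J_S$ be the union of the cells with $|k-N|\le S$. These indices can be covered by windows $I(t,\frac18)$, using a bounded number for each dyadic range of $T$. From (4.12), (4.17), and (4.21),

$$\varepsilon(\mathcal J_S)\lesssim(S/N)^{11}.\tag{4.22}$$

Let $x^*\in\mathcal X^*$ be nearest to $x_0$. By (4.18) and (4.22), $\|\hat x-x^*\|\lesssim1$ throughout.

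*Step 2: oscillation.* We claim that

$$\operatorname{osc}(\mathcal J_S)^2\lesssim(S/N)^{11}.\tag{4.23}$$

By Step 1 we may assume $S\le cN$ for a small absolute constant $c$. Let $h=|\mathcal J_S|\asymp N(S/N)^7$ and $b\in\mathcal J_S$. Then $4h\le b\asymp N$, and (4.22) gives $\varepsilon([b-z,b])\lesssim(z/N)^{11/7}$ for $h\le z\le b$. Lemma 4.8(ii), with $4h$ in place of $h$ and with $H=b$, yields

$$\frac1h\int_{b-2h}^b\|\hat x(b)-\hat x(\sigma)\|^2d\sigma\lesssim(h/N)^2+(h/N)^{11/7}\lesssim(S/N)^{11}.$$

All the intervals $[b-2h,b]$ contain the interval of length $h$ immediately to the left of $\mathcal J_S$. The triangle inequality gives (4.23).

*Step 3: the term $W$.* Consider Lemma 4.6 with $t\le28N$. By (2.6) and (4.11), $\Phi_k$ differs from the mean of $U$ on the $k$th cell by $O(K_k+K_{k-1})$. Replacing $\Phi_k$ by this mean changes $W$ by $O(E)$.

Use a smooth dyadic partition of unity to write $\zeta=\sum_S\zeta_S$, where $S=2^iT_0\lesssim N$. Here $\zeta_S$ is supported within distance $S-1$ of $N$, we have $T\asymp S$ on its support, and $|\zeta_S^{(p)}|\lesssim S^{-1-p}$ for $p\le2$.

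Let $\psi_S$ equal $(\zeta_S(k+1)-\zeta_S(k))/a_k$ on the $k$th cell. Its integral is zero, and

$$\sup|\psi_S|+\operatorname{var}\psi_S\lesssim S^{-2}(S/N)^{-6}.$$

Lemma 4.8(i), (4.22), and (4.23) give $|\int\psi_SU|\lesssim N^{-2}(S/N)^3$. Summing over $S$, we obtain $|W|\lesssim N^{-2}+E$.

*Step 4: conclusion.* Let $M(S)=\max\{K_k\mid N-2T_0\le k\le N+S\}$. By Lemma 4.5 and (4.21), $M(2T_0)\lesssim N^{-5/2}$ and $M(81N)\lesssim1$. Since $\sum_kT(k)^{-2}\lesssim N^{-1/2}$, Lemma 4.6 and Step 3 give

$$M(S)\lesssim N^{-2}+N^{-1/2}M(3S)\qquad(N\le S\le27N).$$

Four applications show that $K_{2N}\le M(N)\lesssim N^{-2}$. The assertions now follow from (4.2), (2.2), and $\|x_{2N}-x^*\|\lesssim1$. ∎

By (3.1), the theorem is optimal up to the constant $C$ among bounds that do not depend on the dimension. If $\operatorname{diam}\mathcal X\le R$, the runs with $N=1,2,4,\dots$ can be concatenated. This gives a single predetermined sequence of step sizes with $\operatorname{res}(x_k,y_k)=O(LRD/k)$ at the end of each run. Proposition 3.1 shows that no such guarantee can hold at every $k$.

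### 4.6. Linear convergence rate

Suppose now that $\operatorname{diam}\mathcal X\le R$ and that, for some $\kappa\ge1$,

$$\frac{\operatorname{dist}(x,\mathcal X^*)}R+\frac{\operatorname{dist}(y,\mathcal Y^*)}D\le\kappa\,\frac{\operatorname{Gap}(x,y)}{LRD}\qquad\forall(x,y)\in\mathcal X\times\mathcal Y.\tag{4.24}$$

This is a condition number of the type used in [9]. By Hoffman's error bound, a finite $\kappa$ exists whenever $\mathcal X,\mathcal Y$ are polytopes and $\theta_1,\theta_2$ are piecewise linear. In particular, it exists for every matrix game.

**Theorem 4.10.** *There is an absolute constant $C$ with the following property. Assume (2.1), $\operatorname{diam}\mathcal X\le R$, and (4.24). Let $T_0\ge C\kappa$ and $q\ge1$ be integers, and let $N=qT_0$. Then (1.2), with the step sizes (1.3) and profile (G), satisfies*

$$\operatorname{Gap}(x_{2N},y_{2N})\le\operatorname{res}(x_{2N},y_{2N})\le CLRD\,\exp\Big(-\frac N{4T_0}\Big).$$

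*Thus, for $0<\epsilon\le\frac12$, a residual of at most $\epsilon LRD$ is attained in $O(\kappa\log(1/\epsilon))$ iterations.*

*Proof.* For $q\le3$, the claim follows from (2.3) and $\|u_k\|,\|v_k\|\le1$. Let $q\ge4$.

*Step 1: the primal error follows the step size.* Put $d_i=\operatorname{dist}(x_{iT_0},\mathcal X^*)$ and $\alpha_i=a(iT_0)$. We show by induction that $d_i\le M\alpha_i$ for all $i\ge1$, with an absolute constant $M\ge1$. For $i=1,2$ this holds if $M$ is large, since $d_i\le1$ and $\alpha_i\asymp1$.

Assume the bound for $i-1$ and $i$, and assume $T_0\ge M$. Apply (4.3) starting from the index $(i-1)T_0$, and use (4.2). This gives

$$\bar K(t)\lesssim\alpha_i(1+M^2/T_0^2)\lesssim\alpha_i\qquad(iT_0\le t\le(i+1)T_0).$$

Let $J=[\tau_{iT_0},\tau_{(i+1)T_0}]$, whose length is $H\asymp T_0\alpha_i$. By (4.12) and (4.17), $\varepsilon(J)\lesssim\alpha_i^2$. If $x^*\in\mathcal X^*$ is nearest to $x_{iT_0}$, then (4.18) gives $\|\hat x-x^*\|\lesssim M\alpha_i$ on $J$.

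For $\delta\in(0,1)$, let $\bar x$ be the mean of $\hat x$ over the last part of $J$ of length $\delta H/2$. Lemma 4.8(ii) gives

$$\|x_{(i+1)T_0}-\bar x\|\lesssim(\delta M+1)\alpha_i.$$

By (4.24) at $(\bar x,y^*)$ with $y^*\in\mathcal Y^*$, and by (4.18),

$$\operatorname{dist}(\bar x,\mathcal X^*)\le\kappa\big(\Psi(\bar x)-\Phi^*\big)\lesssim\frac{\kappa M^2\alpha_i}{\delta T_0}.$$

Hence

$$\frac{d_{i+1}}{\alpha_{i+1}}\le C_1\Big(\delta M+1+\frac{\kappa M^2}{\delta T_0}\Big),$$

where $C_1\ge1$ does not depend on $M$ or $\delta$. Choose $\delta=1/(3C_1)$, then $M\ge3C_1$, and then require $T_0\ge9C_1^2M\kappa$. This closes the induction. The argument and Lemma 4.5 also show that

$$\operatorname{dist}(x_k,\mathcal X^*)\lesssim a_k,\qquad K_k\lesssim a_k\qquad(k\ge2T_0).\tag{4.25}$$

*Step 2: the term $W$.* For $k\ge2T_0$, (2.3), (2.6), (4.11), and (4.25) give

$$\Phi_k-\Phi^*\le r_k\|u_k\|\operatorname{dist}(x_k,\mathcal X^*)+K^y_k+\beta^y_k\lesssim a_k+K_k+K_{k-1}.$$

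In the other direction, (2.3), (4.24), and (4.2) give

$$\Phi^*-\Phi_k\le s_k\|v_k\|\operatorname{dist}(y_k,\mathcal Y^*)\lesssim\sqrt{a_kK_k}\cdot\kappa\sqrt{K_k/a_k}=\kappa K_k.$$

With $z=(t-N)/T_0$, the derivative $\varphi'$ has the sign of $z$, and

$$T_0^2\varphi''=\frac1{\cosh^2z}-\frac{1+\cosh q\cosh z}{(\cosh z+\cosh q)^2}.$$

The cutoff of Lemma 4.6 satisfies $w'\varphi'\le0$. So $|\zeta'|\lesssim T_0^{-2}$, and the positive part of $\zeta'$ is $O(T_0^{-2}\cosh^{-2}z)$. Moreover, $a\le2e^{-q}\cosh z$. Subtracting $\Phi^*$ from every $\Phi_k$ does not change $W$, and we obtain

$$\max\{W,0\}\lesssim e^{-q}+\kappa E.$$

*Step 3: conclusion.* For $i\ge1$, let $M_i=\max\{K_k\mid N-2T_0\le k\le N+iT_0\}$. By (4.25), these numbers are bounded and $M_2\lesssim e^{-q}$. Lemma 4.6 and Step 2 give

$$M_i\lesssim e^{-q}+\frac\kappa{T_0}\sum_{j=1}^{i+1}M_j.$$

The finite number $M_*=\sup_iM_ie^{-i/2}$ therefore satisfies $M_*\lesssim e^{-q}+(\kappa/T_0)M_*$. If $C$ is large, the last term can be absorbed. Thus $K_{2N}\le M_q\lesssim e^{-q/2}$, and (4.2) completes the proof. ∎

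## 5. Conclusions

When the dual set is bounded, the cycling found in [10] can be overcome at any prescribed horizon by positive step sizes alone. One explicit schedule gives the last primal-dual iterate of the original PDHG a KKT residual of the optimal order $1/N$. A second gives a linear rate on bounded sharp problems, with complexity proportional to the condition number. The examples of section 3 show that boundedness cannot simply be dropped, and that a predetermined schedule cannot guarantee convergence of the whole sequence.

The constants in both theorems are absolute, but those produced by our proofs are large, and we make no claim about practical performance. It remains open to find the best constants, and to remove the need for prior knowledge of $R$ and $\kappa$ without losing these rates.
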